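# GAUSSIANIZATION OF STABLE VECTOR AUTOREGRESSIONS WITH ARBITRARY NON-DEGENERATE INNOVATIONS, AND MINIMAX DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized map which turns a stretch of a stable vector autoregression into an equally long stretch of a Gaussian autoregression with the same coefficients and a reported innovation covariance. The map knows neither the coefficients nor the innovation law. For i.i.d. or exchangeable innovations, its error in total variation is at most $O(n^{-c})$ plus the probability that all the innovations lie in one hyperplane. No moment, density or symmetry is assumed. The result extends to linear processes with rapidly decaying coefficients and a fractional moment. It follows that Gaussian innovations are asymptotically least favourable in every decision problem about the autoregressive coefficients with bounded loss. Over all laws whose mass on hyperplanes is bounded away from one, we find the minimax misclassification probability for contiguous categories and its exponent at all moderate deviation scales. For scalar autoregressions we also obtain an estimator with the sharp Gaussian moderate deviation constant.

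## 1 Introduction

Suppose that an observed stretch of a vector time series must be assigned to one of two categories $\Pi_1$ and $\Pi_2$, which prescribe different dynamics. The usual rules come from Gaussian likelihoods, so one wants to know how much of their performance survives for other innovations. Zhang and Taniguchi [21] studied this *non-Gaussian robustness* for the Whittle likelihood ratio under contiguous categories. Akashi [1] proposed an empirical likelihood ratio, whose limiting errors never involve the fourth cumulant in the scalar case. For vector processes his robustness result needs a correctly specified model. In both cases he assumes that all moments exist and keeps the innovation law fixed.

Several lines of work weaken such assumptions. The Chernoff–Savage theorem [8] was carried over to ARMA models by Hallin [14] and to elliptical vector models by Hallin and Paindaveine [16]. Rank procedures without ellipticity are developed in [15]. These efficiency results concern a fixed regular density. Infinite variance is treated by Ling [18] and by Akashi, Liu and Taniguchi [2], again for a fixed law from a specified class. Recent finite-sample bounds for least squares [20, 22] depend on tail conditions for the noise. Comparisons of entire experiments are known for Gaussian series [12] and for autoregressions with a given smooth innovation density [13].

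We ask whether a departure from Gaussianity can make inference about the dynamics harder at all. The paper has two aims.

(I) To show that it cannot, by producing Gaussian data from non-Gaussian data, uniformly in the innovation law.

(II) To deduce exact minimax results for classification and estimation.

For a mean, uniformity over all laws is impossible [4]. An autoregression differs because an outlying innovation at one time is an informative design point at the next. We show that the gain always compensates for the loss, simultaneously in all directions. To our knowledge no result of this kind was available, even for the scalar AR(1) model.

Several ingredients are borrowed. Exact moments of autocorrelations under exchangeability appear in Dufour and Roy [11]. Our estimator is a one-step Huber estimator [5] with downweighted regressors [9], and it uses the forward deviations of Arellano and Bover [3]. Completing the variance of a martingale is a standard device (see [6]), as are splitting a Gaussian observation (see [17]) and robustly averaging nearly normal block estimates [19].

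Section 2 gives the setting and Section 3 defines the map. Section 4 states the main theorems. Section 5 draws the consequences for non-Gaussian robustness, and Section 6 gives examples. All proofs are in Section 7.

We write $M'$ for the transpose, $\|\cdot\|$ for the operator norm, $\|\cdot\|_E$ for the Frobenius norm and $\Phi$ for the standard normal distribution function. Symmetric matrices are ordered by positive semidefiniteness. A random matrix is identified with the vector of its stacked columns. Hyperplanes are affine. For sequences of $n$ vectors we put
$$\langle a,b\rangle=\frac1n\sum_{t=1}^n a_tb_t',\qquad \|a\|_n^2=\frac1n\sum_{t=1}^n|a_t|^2,\qquad (Da)_t=a_t-\frac1{n-t+1}\sum_{j=t}^n a_j .$$
The rows of $D$ are orthogonal and have length at most one, so $\|Da\|_n\le\|a\|_n$.

## 2 Fundamental setting

We observe $X(1-p),\dots,X(n)$ from an $s$-dimensional process satisfying
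$$X(t)=\sum_{l\ge1}B_lX(t-l)+e(t).\tag{1}$$
We call $\{B_l\}$ the filter, and write $(I-\sum B_lz^l)^{-1}=\sum_{l\ge0}G_lz^l$, with $G_l=0$ for $l<0$. Set $d=sp$ and
$$\Theta=(B_1,\dots,B_p),\qquad x_t=(X(t-1)',\dots,X(t-p)')',$$
$$T_l=(G_{l-1}',\dots,G_{l-p}')',\qquad \Gamma(K)=\sum_{l\ge1}T_lKT_l' .$$
For positive definite $K$, let $Q_K$ be the law of $n+p$ consecutive values of the stationary solution of (1) with i.i.d. $N(0,K)$ innovations. Under $Q_K$ the covariance of $x_t$ is $\Gamma(K)>0$.

We work under one of two assumptions.

**Assumption 1 (finite order).**

(i) $B_l=0$ for $l>p$, and the $d\times d$ companion matrix $A$ of $\Theta$ has spectral radius at most $\rho<1$.

(ii) Given $X(1-p),\dots,X(0)$, the vectors $e(1),\dots,e(n)$ are exchangeable.

The initial values are arbitrary, and the innovations need not be centred.

**Assumption 2 (infinite order).** For constants $\eta\in(0,1]$, $L\ge1$ and $\kappa>1/\eta$:

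(i) $\sum_l(1+l)^\kappa(\|B_l\|+\|G_l\|)\le L$.

(ii) $X(t)=\sum_lG_le(t-l)$, where the $e(t)$ are i.i.d. and $E|e(t)|^\eta\le L$.

(iii) $\Pr(|\theta'e(t)-b|\ge1/L)\ge1/L$ for all unit vectors $\theta$ and all real $b$.

Call a random pair $(K,Y)$ *exactly Gaussian* if the conditional law of $Y$ given $K$ is $Q_K$, with the true filter. The *defect* of a pair is the total variation distance from its law to the set of laws of exactly Gaussian pairs.

## 3 The Gaussianizing map

Put $\delta=n^{-1/100}$, $R_1=\delta^{-2}$ and $R_2=\delta^{-4}$. Define the clipping function
$$\psi_{\Sigma,R}(v)=v\min\{1,R/|\Sigma^{-1/2}v|\}.$$

**Step 1: least squares.** Regress $X(t)$ on $x_t$ and a constant, for $1\le t\le n$. Let $\tilde\Theta$ be the slope and $\hat e_t$ the residuals. Put $\mathring x_t=x_t-\bar x$, $\hat S=\langle\hat e,\hat e\rangle$ and $V=\langle\mathring x,\mathring x\rangle$.

**Step 2: one clipped correction.** Set
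$$\hat a_t=\psi_{\hat S,R_1}(\hat e_t),\qquad \hat b_t=\psi_{V,R_2}(\mathring x_t),\qquad z_t=\hat b_t+\delta\mathring x_t,$$
$$W=\langle\mathring x,z\rangle,\qquad \hat\Theta=\tilde\Theta+\langle D\hat a,z\rangle W^{-1}.$$
The term $\delta\mathring x_t$ retains part of the information in extreme design points, while keeping their non-Gaussian noise negligible.

**Step 3: completing the variance.** Let $\hat\Omega$ be the empirical covariance matrix of the $\hat a_t$, and set
$$\hat K=\hat\Omega+\delta\hat S,\qquad \hat\Sigma=W\otimes\hat K-\langle\hat b,\hat b\rangle\otimes\hat\Omega .$$
The matrix $W$ is symmetric and $W\ge\langle\hat b,\hat b\rangle+\delta V$. Therefore
$$\hat\Sigma\ge\delta\,V\otimes\hat K .\tag{2}$$
Draw an $s\times d$ matrix $\Xi\sim N(0,\hat\Sigma)$ and put $\Theta^*=\hat\Theta+n^{-1/2}\Xi W^{-1}$. Independently, let $K^*$ and $W^*$ be the empirical second moment matrices of $\nu=\lceil\delta^{-2}\rceil+d$ draws from $N(0,\hat K)$ and $N(0,W)$, respectively.

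**Step 4: generating a series.** Start with $\Theta^{(0)}=\Theta^*$, $\Lambda_0=(1+\sqrt\delta)\,nW^*$ and $Z(t)=0$ for $t\le0$. Let $n_1=n+p+\lceil\sqrt n\rceil$. For $t=1,\dots,n_1$, put
$$\zeta_t=(Z(t-1)',\dots,Z(t-p)')',\qquad q_t=\zeta_t'\Lambda_{t-1}^{-1}\zeta_t,$$
draw a fresh $g_t\sim N(0,K^*)$, and set
$$Z(t)=\Theta^{(t-1)}\zeta_t+(1-q_t)^{1/2}g_t,$$
$$\Theta^{(t)}=\Theta^{(t-1)}-(1-q_t)^{-1/2}g_t\zeta_t'\Lambda_{t-1}^{-1},\qquad \Lambda_t=\Lambda_{t-1}-\zeta_t\zeta_t' .$$

The output is $(K^*,Y)$, where $Y=(Y(1-p),\dots,Y(n))$ consists of the last $n+p$ values of $Z$. If $\hat S$ or $V$ is singular, or if some $q_t\ge1$, the output is $(I,0)$. The map depends only on $n$, $s$ and $p$.

## 4 Main results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If Assumption 1 holds and $sp\le(1-\rho)n^c$, then the defect of $(K^*,Y)$ is at most*
$$Cn^{-c}+\Pr\{e(1),\dots,e(n)\text{ lie in a hyperplane}\}.$$

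Thus the dimension and the order may grow slowly, and the roots may approach the unit circle slowly. The next theorem removes the parametric model. It covers stable, invertible vector ARMA filters, and innovations such as Cauchy ones.

**Theorem 2.** *Let $c$ be as in Theorem 1 and take $p=\lceil n^c\rceil$. There is an absolute constant $\kappa_0$ such that, under Assumption 2 with $\kappa=\kappa_0/\eta$, the defect of $(K^*,Y)$ is at most $C'n^{-c}$. Here $C'$ depends only on $s$, $\eta$ and $L$.*

**Remark 1.** For $0<\pi\le1$, let $\mathcal F_\pi$ be the class of laws which give mass at most $1-\pi$ to every hyperplane. The class $\mathcal F_1$ contains all densities, and every law not concentrated on a hyperplane lies in some $\mathcal F_\pi$. For i.i.d. innovations from $\mathcal F_\pi$, each new point leaves a proper affine span of its predecessors with probability at least $\pi$. So the last term in Theorem 1 is at most $\Pr\{\mathrm{Bin}(n-1,\pi)<s\}$.

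**Remark 2.** No map can dispense with that term. Take $s=p=1$, $X(0)=0$ and i.i.d. innovations with $\Pr\{e(t)=0\}=1-\lambda/n$. With probability tending to $e^{-\lambda}$ the data vanish, whatever $B_1$ is. For exactly Gaussian pairs, least squares separates two given values of $B_1$ with probability tending to one. Hence the defect is at least $e^{-\lambda}/2-o(1)$ for one of the two values.

## 5 Non-Gaussian robustness

In this section $s,p,\rho$ and $\pi$ are fixed. The *full model* consists of all processes satisfying Assumption 1(i) whose innovations are i.i.d. with law in $\mathcal F_\pi$ and independent of the initial values. The *Gaussian model* is the submodel formed by the laws $Q_K$, $K>0$. Rules may be randomized.

Apply any procedure to $Y$ in place of the data. For a loss with values in $[0,1]$, its risk is then within the defect of an average of its Gaussian risks. This gives the following.

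**Corollary 1.** *Consider any sequence of decision problems in which $\Theta$ ranges over a set satisfying Assumption 1(i), and the loss lies in $[0,1]$ and depends only on $\Theta$ and the action. The minimax risks in the full model and in the Gaussian model differ by $O(n^{-c})$.*

Theorem 2 transfers Gaussian procedures in the same way. For example, the scalar statistic of [1] is scale invariant. When it is computed from $Y$, its misclassification probabilities equal their Gaussian values up to $O(n^{-c})$, under the conditions of either theorem.

We now compute the minimax error. Fix $\Theta_1$ with spectral radius less than $\rho$ and an $s\times d$ matrix $H\ne0$. Consider
$$\Pi_1:\Theta=\Theta_1,\qquad \Pi_2:\Theta=\Theta_2:=\Theta_1+h_nH .$$
Let $\mathcal R_n$ be the infimum, over all rules, of the largest misclassification probability in the full model. The innovation laws of the two categories may differ. Write $\Gamma_j$ for $\Gamma$ under $\Pi_j$, and put
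$$\gamma_j(K)^2=\operatorname{tr}\{K^{-1}H\Gamma_j(K)H'\},\qquad \gamma=\inf_{K>0}\gamma_1(K).$$

**Theorem 3.**

(i) *If $h_n=n^{-1/2}$, then $\mathcal R_n\to\Phi(-\gamma/2)$.*

(ii) *If $h_n\to0$ and $nh_n^2\to\infty$, then $(nh_n^2)^{-1}\log\mathcal R_n\to-\gamma^2/8$.*

Our last result is an autoregressive counterpart of Catoni's theorem on the mean [7]. Unlike that theorem, it needs no variance.

**Theorem 4.** *Let $s=1$, $0<\rho<1$, $\lambda_n\to\infty$ and $\lambda_n=o(n)$. There is an estimator $\check\Theta$, depending on $\lambda_n$, such that for every $\varepsilon>0$ and all large $n$,*
$$\Pr\{n(\check\Theta-\Theta)\Gamma(1)(\check\Theta-\Theta)'>(2+\varepsilon)\lambda_n\}\le e^{-\lambda_n}$$
*throughout the full model. No estimator achieves this with $2+\varepsilon$ replaced by a constant below $2$, even in the Gaussian model.*

These results concern the filter, and do not cover hypotheses about the innovation covariance. Nor do they give error exponents for fixed categories. Our constant $c$ is very small, so the tuning in Section 3 is meant for the proofs rather than for practice.

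## 6 Examples

**6.1 The AR(1) model.** For coefficients $b$ and $b+H/\sqrt n$, Theorem 3 gives
$$\mathcal R_n\to\Phi\Big(-\frac{|H|}{2\sqrt{1-b^2}}\Big).$$
This is the value obtained in [1] for a fixed law with all moments and a correctly specified score.

Least squares does not attain it uniformly. Take $b=0$ and $H=1.9$. Let $e(t)=\pm1$ with probability $n^{-1/2}/2$ each and $e(t)=0$ otherwise, and add negligible Gaussian noise so that the law lies in $\mathcal F_1$. The number of adjacent non-negligible pairs is asymptotically Poisson with mean one. So under $\Pi_1$, $\sqrt n\,\tilde\Theta$ converges to the difference of two independent Poisson variables of mean $1/2$. The rule comparing $\tilde\Theta$ with the midpoint has limiting error about $0.267$, against the minimax value $\Phi(-0.95)\approx0.171$.

**6.2 White noise against a vector AR(1) model.** If $p=1$ and $\Theta_1=0$, then $\gamma_1(K)=\|K^{-1/2}HK^{1/2}\|_E$. Schur's inequality, and rescaling of the real Schur form, show that $\gamma^2$ is the sum of the squared moduli of the eigenvalues of $H$. The minimax error therefore depends on the spectrum of $H$ alone.

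## 7 Proofs

Set $\tau=\lceil n^{2c}\rceil$. We may take $n$ so large that $d\le\tau$, $2p\le\tau$ and $\log n\le\tau$. The letter $C$ denotes absolute constants which do not depend on $c$.

We write $\xi=O_*(a)$ if $\|\xi\|\le\tau^Ca$ outside an event of probability at most $C/\tau$. By Markov's inequality this follows from $E\|\xi\|\le\tau^Ca$. Only finitely many exponents $C$ occur, and we choose $c$ so small that $\tau^C\le\delta^{-1/4}$ for all of them. Note that $n^{-1/2}=\delta^{50}$.

### 7.1 Normalization

Let $\mathcal E$ be generated by the unordered sample $\{e(1),\dots,e(n)\}$ and the initial values. Under Assumption 2 include all $e(t)$ with $t\le0$. Let $\bar e$ and $S$ be the empirical mean and covariance of the sample. The matrix $S$ is singular exactly when the sample lies in a hyperplane, and we exclude that event.

Put $u_t=S^{-1/2}(e(t)-\bar e)$ for $1\le t\le n$, and $u_t=0$ for $t\le0$. Given $\mathcal E$, the sequence $(u_t)$ is a uniformly random arrangement of fixed vectors, with $\sum u_t=0$ and $\langle u,u\rangle=I$. With $\mu=\sum T_l\bar e$ we have
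$$x_t=\mu+\sum_lT_lS^{1/2}u_{t-l}+y_t .$$
Here $y_t=A^{t-1}(x_1-\mu)$ under Assumption 1, and $y_t=\sum_{l\ge t}T_l(e(t-l)-\bar e)$ under Assumption 2. In both cases $y_t$ is $\mathcal E$-measurable. Let
$$N=\Gamma(S)+n^{-1}\sum_{t\ge1}y_ty_t' .$$

Steps 1–3 are equivariant under separate affine changes of the responses and the regressors. So we may multiply the responses by $S^{-1/2}$ and replace $x_t$ by $N^{-1/2}(x_t-\mu)$, keeping the same names for all transformed quantities. With $\Psi_l=N^{-1/2}T_lS^{1/2}$, this gives
$$X(t)=\text{const}+\Theta x_t+u_t+r_t,\qquad x_t=\sum_l\Psi_lu_{t-l}+y_t,$$
$$\Gamma(K)=\sum_l\Psi_lK\Psi_l',\qquad \Gamma(I)+n^{-1}\sum_ty_ty_t'=I,\tag{3}$$
where $r_t$ collects the lags beyond $p$ in (1). In particular $\|\Psi_l\|\le1$ and $|u_t|,|y_t|\le\sqrt n$.

**Lemma 1.** *If a $d\times d$ matrix $P$ has $\|P\|\le1$ and spectral radius at most $\rho$, then $\|P^l\|\le(2l)^d\rho^{l-d}$ for $l\ge d$.*

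*Proof.* In Schur form, $P$ is the sum of a diagonal matrix of norm at most $\rho$ and a strictly triangular matrix of norm at most $2$. Expand $P^l$. Every product with $d$ or more strictly triangular factors vanishes. □

**Lemma 2.** *Under the conditions of Theorem 1, for large $n$,*
$$\sum_{l>\tau}\|\Psi_l\|+\sum_{t>\tau}|y_t|+\max_{t\le n}|r_t|\le n^{-10}.\tag{4}$$
*Under those of Theorem 2, with $\kappa_0=20/c+5$, there is an event in $\mathcal E$ of probability $1-O(n^{-1})$ on which (4) holds and $S$ has condition number at most $n^{7/\eta}$.*

*Proof.* Under Assumption 1 we have $r_t=0$ and $ANA'\le N$. Thus $P=N^{-1/2}AN^{1/2}$ is a contraction, with $\Psi_l=P^{l-1}\Psi_1$ and $y_t=P^{t-1}y_1$. Since $d/(1-\rho)\le\sqrt\tau$, Lemma 1 gives $\|P^l\|\le\exp\{-l/(2\sqrt\tau)\}$ for $l\ge\tau$. This proves (4).

Under Assumption 2, Markov's inequality shows that with probability $1-O(n^{-2})$ we have $|e(t)|\le n^{3/\eta}$ for $1\le t\le n$ and $|e(t)|\le(n+|t|)^{3/\eta}$ for $t\le0$. The Vapnik–Chervonenkis inequality for slabs, with (iii), gives $S\ge(2L^3)^{-1}I$ except with exponentially small probability.

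The inverse transfer function has norm at most $1+L$, so $N\ge(1+L)^{-2}\lambda_{\min}(S)I$. By (i), each of the three terms in (4) is now at most $C'n^{3/\eta}p^{2+3/\eta-\kappa}\le C'n^{-17}$. □

Until the end of Section 7.3, probabilities are conditional on $\mathcal E$ and (4) is assumed. The terms in (4) change each $x_t$ and each response by at most $n^{-9}$. This is far below every error term that follows, and we do not display their contributions.

### 7.2 Estimates under a random arrangement

**Lemma 3.** *If $\phi_t$ is a matrix-valued function of $u_{t-\tau},\dots,u_t$ for each $t$, then*
$$E\Big\|\sum_t(\phi_t-E\phi_t)\Big\|_E^2\le4(\tau+1)^2\sum_tE\|\phi_t\|_E^2 .$$

*Proof.* The chain which exchanges two independent uniformly chosen positions has spectral gap $2/n$ [10]. Hence the variance of a function of the arrangement is at most $n/4$ times its mean squared change in one step.

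One step affects at most $2(\tau+1)$ terms. Each term is affected with probability at most $2(\tau+1)/n$. Given the two positions, the arrangements before and after the step are both uniform. By Cauchy–Schwarz, the mean squared change is at most $16(\tau+1)^2n^{-1}\sum E\|\phi_t\|_E^2$. □

**Lemma 4.** *Let $\Delta=\tilde\Theta-\Theta$. Each of $\bar x$, $\|x-Dx\|_n$, $V-I$ and $\Delta$ is $O_*(n^{-1/2})$. Moreover $\hat S-I=O_*(n^{-1})$, and*
$$n^{-1}\sum_t|\mathring x_t|^2\,1\{|u_t|>R_1/4\}=O_*(\delta^4).\tag{5}$$

*Proof.* For distinct $t,j\in\{1,\dots,n\}$ and nonnegative functions $f,g$,
$$Eu_tu_j'=-I/(n-1),\qquad Ef(u_t)g(u_j)\le2\,Ef(u_t)\,Eg(u_j).\tag{6}$$
Let $0\le l,j\le\tau$. If $l\ne j$, then (6) and Lemma 3 give $n^{-1}\sum_tu_{t-l}u_{t-j}'=O_*(n^{-1/2})$. If $l=j$, this average differs from $I$ by at most $\tau$ terms, each of expected norm $s/n$. Also $n^{-1}\sum_{t\le\tau}u_{t-l}y_t'=O_*(n^{-1/2})$, because $|y_t|\le\sqrt n$. These are moment bounds, so they hold for all $l,j$ simultaneously. By (3),
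$$\langle x,x\rangle=I+O_*(n^{-1/2}),\qquad\langle u,x\rangle=O_*(n^{-1/2}).$$

By (6), a sum of $k$ distinct $u_t$ has mean square at most $ks$. Hence $E|x_t-(Dx)_t|^2\le\tau^C/(n-t+1)$. Taking $t=1$ bounds $\bar x$, and so $V-I$. Summing over $t$ bounds $\|x-Dx\|_n$.

The bounds on $\Delta=\langle u,x\rangle V^{-1}$ and $\hat S=I-\Delta V\Delta'$ follow. Finally, (5) follows from (6), from the inequality $|x_t|^2\le2\tau\sum_{l=1}^\tau|u_{t-l}|^2+2|y_t|^2$, and from $\Pr(|u_t|>R_1/4)\le16s\delta^4$. □

Define $a_t=\psi_{I,R_1}(u_t)$ and $b_t=\psi_{I,R_2}(x_t)$. Let $\Omega_t$ be the empirical covariance of $a_t,\dots,a_n$, and write $\Omega=\Omega_1$. The matrices
$$K_0=\Omega+\delta I,\qquad W_0=E\langle x,b\rangle+\delta I$$
are non-random given $\mathcal E$. They lie between $\delta I$ and $\tau^CI$.

Given $u_1,\dots,u_{t-1}$, the vector $u_t$ is uniform on the remaining items. So $(Da)_t$ is an exact martingale difference with conditional covariance $\Omega_t$, while $x_t$ and $b_t$ are predictable. Therefore
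$$M=\sqrt n\,\langle Da,b\rangle$$
is the final value of a martingale with predictable covariation $U=n^{-1}\sum_tb_tb_t'\otimes\Omega_t$. Its increments have length at most $2R_1R_2n^{-1/2}=2\delta^{44}$.

**Lemma 5.**

(i) *$\hat K=K_0+O_*(\delta^{50})$, $W=W_0+O_*(\delta^{46})$ and $\hat\Sigma=W_0\otimes K_0-U+O_*(\delta^{38})$.*

(ii) *$\sqrt n(\hat\Theta-\Theta)W=M+\delta K_0^{1/2}O_*(1)+O_*(\delta^2)$.*

*Proof.* The function $\psi_{I,R}$ is 1-Lipschitz. If $\|\Sigma-I\|\le1/2$, then $|\psi_{\Sigma,R}-\psi_{I,R}|\le CR\|\Sigma-I\|$, and both functions are the identity on $\{|v|\le R/2\}$.

We have $\hat e_t=u_t-\Delta\mathring x_t$, and $\max_t|\Delta\mathring x_t|=O_*(1)$, which is less than $R_1/4$. Hence
$$\hat a_t=a_t-\Delta\mathring x_t+v_t,$$
where $v_t=0$ if $|u_t|\le R_1/4$, and $|v_t|\le2|\Delta\mathring x_t|+CR_1\|\hat S-I\|$ otherwise. By Lemma 4,
$$\|v\|_n=O_*(n^{-1/2}\delta^2).\tag{7}$$
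In the same way,
$$\hat b_t=b_t-\bar x+w_t,\qquad\max_t|w_t|=O_*(R_2n^{-1/2}),\tag{8}$$
and $w_t$ vanishes except at the $O_*(n/R_2^2)$ times when $|x_t|>R_2/4$.

(i) It follows that $\|\hat a-a\|_n$ and $\|\hat b-b\|_n$ are $O_*(n^{-1/2})$. Since $\|a\|_n$, $\|b\|_n$ and $\|x\|_n$ are $O_*(1)$, each of
$$\hat\Omega-\Omega,\qquad\langle\hat b,\hat b\rangle-\langle b,b\rangle,\qquad W-\langle x,b\rangle-\delta I$$
is $O_*(n^{-1/2})$. Lemma 3 gives $\langle x,b\rangle-E\langle x,b\rangle=O_*(R_2n^{-1/2})$.

The matrix $\Omega_t$ is computed from a sample of size $n-t+1$ drawn without replacement, so $E\|\Omega_t-\Omega\|\le CR_1^2(n-t+1)^{-1/2}$. Thus $U=\langle b,b\rangle\otimes\Omega+O_*(R_1^2R_2^2n^{-1/2})$. This proves (i).

(ii) By the definitions of $\hat\Theta$ and $W$,
$$(\hat\Theta-\Theta)W=\langle Da,z\rangle+\Delta\langle\mathring x-D\mathring x,z\rangle+\langle Dv,z\rangle .$$
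Since $\|z\|_n=O_*(1)$, Lemma 4 and (7) show that the last two terms are $O_*(n^{-1/2}\delta^2)$. In the first term substitute
$$z_t=b_t+\delta x_t-(1+\delta)\bar x+w_t$$
and multiply by $\sqrt n$. The term $b_t$ gives $M$. The constant term gives $O_*(R_1n^{-1/2})$, because $n^{-1/2}\sum(Da)_t=O_*(R_1)$. By (8), the term $w_t$ gives $O_*(R_1/R_2)=O_*(\delta^2)$.

For the term $\delta x_t$, use $\Omega_t\le n\Omega/(n-t+1)$ and $\Omega\le K_0$ to get
$$E\big\|K_0^{-1/2}\sqrt n\langle Da,x\rangle\big\|_E^2=\frac1n\sum_tE\big[|x_t|^2\operatorname{tr}(K_0^{-1}\Omega_t)\big]\le s\sum_t\frac{E|x_t|^2}{n-t+1}\le\tau^C .\qquad\square$$

The next lemma is the balance mentioned in the introduction. The clipped design carries as much information as a Gaussian series with innovation covariance $K_0$.

**Lemma 6.** $\Gamma(K_0)\le(1+\tau^C\delta)\,W_0$.

*Proof.* For $t>\tau$ put $f_t=\sum_{l\le\tau}\Psi_l(a_{t-l}-\bar a)$, so that $|f_t|\le2\tau R_1$. We claim that
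$$x_tb_t'\ge x_tf_t'+f_tx_t'-f_tf_t'-4\tau(R_1/R_2)|x_t|^2I .$$
If $|x_t|\le R_2$, this follows from $b_t=x_t$ and $(x_t-f_t)(x_t-f_t)'\ge0$. Otherwise the left side is nonnegative and the right side is nonpositive.

Clipping is radial, so $Eu_t(a_t-\bar a)'=\langle u,a\rangle$ is symmetric, and
$$I\ge\langle u,a\rangle\ge\langle a,a\rangle\ge\Omega .$$
For distinct times, the corresponding expectations have norm at most $1/(n-1)$. Taking expectations in the claim gives
$$Ex_tb_t'\ge\Gamma\big(2\langle u,a\rangle-\Omega\big)-\tau^C\delta^2I\ge\Gamma(\Omega)-\tau^C\delta^2I .$$
The terms with $t\le\tau$ are nonnegative, and $\Gamma(I)\le I$ by (3). Hence $W_0\ge\Gamma(K_0)-\tau^C\delta^2I$. Since $\delta I\le W_0$, the lemma follows. □

### 7.3 Proofs of Theorems 1 and 2

**Lemma 7.** *Let $M_0=0,M_1,\dots,M_n$ be a vector martingale with increments of length at most $\beta$ and predictable covariation $U_t$. Let $\Sigma$ be a fixed covariance matrix and $\mathcal A=\{\Sigma-U_n\ge\sigma^2I\}$. Suppose that, given the martingale's history, a random vector has law $N(M_n,\Sigma-U_n)$ on $\mathcal A$. Then its law is within $Cn(\beta/\sigma)^3+\Pr(\mathcal A^c)$ of $N(0,\Sigma)$ in total variation.*

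*Proof.* We may assume $\Sigma\ge\sigma^2I$. Stop the martingale just before $\Sigma-U_t\ge\sigma^2I$ first fails. This is possible because $U_t$ is predictable, and it changes nothing on $\mathcal A$.

For a Borel set $\mathcal B$, let $\varphi_t(v)$ be its probability under $N(v,\Sigma-U_t)$. The function $\varphi_t$ is predictable, and its third directional derivatives are at most $C\sigma^{-3}$. Now $\varphi_{t-1}(M_{t-1})$ is the conditional mean of $\varphi_t(M_{t-1}+g)$, where $g$ is centred Gaussian with the conditional covariance of $M_t-M_{t-1}$. Taylor's formula gives
$$|E\varphi_t(M_t)-E\varphi_{t-1}(M_{t-1})|\le C\sigma^{-3}\beta^3 .$$
Sum over $t$. □

We also use a standard consequence of Pinsker's inequality. The total variation distance between $N(m_1,\Sigma_1)$ and $N(m_2,\Sigma_2)$ is at most
$$C\big\{|\Sigma_1^{-1/2}(m_1-m_2)|+\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_E\big\}.\tag{9}$$
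Below, "close" means within $\tau^C\sqrt\delta+C/\tau$ in total variation. By the choice of $c$ this is $O(n^{-c})$.

*(a) The output of Step 3.* Put $\Sigma_0=W_0\otimes K_0-U$. By (2) and Lemmas 4 and 5, outside an event of probability $C/\tau$,
$$\Sigma_0\ge\tfrac12\delta\,I\otimes K_0\ge\tfrac12\delta^2I,\tag{10}$$
and $W^{-1}W_0=I+O_*(\delta^{45})$. Also $M=O_*(\delta^{-6})$. So, given the data, $\sqrt n(\Theta^*-\Theta)W_0$ is Gaussian with mean
$$M+\delta K_0^{1/2}O_*(1)+O_*(\delta^2)$$
and covariance $\Sigma_0+O_*(\delta^{38})$. By (9) and (10), its conditional law is within $O_*(\sqrt\delta)$ of $N(M,\Sigma_0)$.

The relative errors of $\hat K$ and $W$ are $O_*(\delta^{45})$. By (9), we may draw the samples defining $K^*$ and $W^*$ from $N(0,K_0)$ and $N(0,W_0)$ instead, at a cost of $O_*(\sqrt\nu\,\delta^{45})$. They are then independent of the arrangement.

Now apply Lemma 7 with $\Sigma=W_0\otimes K_0$, $\sigma=\delta/2$ and $\beta=2\delta^{44}$, so that $n(\beta/\sigma)^3\le C\delta^{29}$. It shows that $(K^*,W^*,\Theta^*)$ is close to an independent triple in which
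$$\Theta^*\sim N\big(\Theta,(nW_0)^{-1}\otimes K_0\big).$$
In this triple, $K^*$ and $W^*$ equal $K_0$ and $W_0$ up to relative errors $O_*(\delta)$. One more use of (9) shows that it is close to a triple with the same law of $(K^*,W^*)$ and with
$$\Theta^*\mid K^*,W^*\ \sim\ N(\Theta,\Lambda_0^{-1}\otimes K^*).\tag{11}$$
Step 4 is a Markov kernel, so we may assume (11). We condition on $K^*$ and $W^*$.

*(b) Step 4 is exact.* Suppose that, given $Z(1),\dots,Z(t-1)$, the matrix $\Theta^{(t-1)}$ has law $N(\Theta,\Lambda_{t-1}^{-1}\otimes K^*)$, and that $q_t<1$. Then $Z(t)-\Theta\zeta_t$ and $\Theta^{(t)}-\Theta$ are conditionally centred and jointly Gaussian.

The first has covariance $q_tK^*+(1-q_t)K^*=K^*$. For any vector $\alpha$, its covariance with $\Theta^{(t)}\alpha$ is
$$(\zeta_t'\Lambda_{t-1}^{-1}\alpha)K^*-(\zeta_t'\Lambda_{t-1}^{-1}\alpha)K^*=0 .$$
By the Sherman–Morrison formula, $\Theta^{(t)}$ has covariance $\Lambda_t^{-1}\otimes K^*$. So the hypothesis holds again at time $t$.

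By induction, $Z$ can be coupled with the Gaussian AR($p$) series with parameters $(\Theta,K^*)$ and zero initial values, so that the two agree whenever the latter satisfies
$$\sum_{t\le n_1}\zeta_t\zeta_t'<\Lambda_0 .\tag{12}$$

Under Assumption 2 we replace this AR($p$) series by the Gaussian series with the full filter, also started from zero. In the original coordinates, $K^*$ has condition number at most $n^{8/\eta}$ outside an event of probability $C/\tau$. The Kullback–Leibler divergence between the two series is then
$$\frac12\sum_{t\le n_1}E\Big|K^{*-1/2}\sum_{l>p}B_lZ(t-l)\Big|^2\le C'n^{1+8/\eta}p^{-2\kappa},$$
which is negligible.

*(c) The event (12).* In normalized coordinates, $\zeta_t=\sum_{l<t}\Psi_l\epsilon_{t-l}$ with i.i.d. $\epsilon_t\sim N(0,K^*)$. So the left side of (12) has mean at most $n_1\Gamma(K^*)$. By Lemma 6 this is at most $(1+O_*(\delta))nW_0$.

Up to the terms in (4), the $\zeta_t$ are $\tau$-dependent. Hence the left side of (12) differs from its mean by $O_*(\sqrt n)$. On the other hand, $\Lambda_0\ge(1+\sqrt\delta-O_*(\delta))nW_0$. The gap is at least $\frac12\sqrt\delta\,nW_0\ge\frac12n\delta^{3/2}I$, so (12) fails with probability at most $C/\tau$.

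*(d) Stationarity.* It remains to compare the last $n+p$ values of the series started from zero with $Q_{K^*}$.

Under Assumption 1, the state after $k$ steps has covariance $\Gamma(K^*)-A^k\Gamma(K^*)A'^k$. In coordinates where $\Gamma(K^*)=I$, the matrix $A$ is a contraction. For $k\ge\sqrt n$, Lemma 1 and (9) show that the state is within $n^{-1}$ of its stationary law. The Markov property completes the comparison.

Under Assumption 2, the two covariance matrices differ by a nonnegative matrix of trace at most $C'n^{1-\kappa}\|K^*\|$. The stationary one is at least $(1+L)^{-2}\lambda_{\min}(K^*)I$. So (9) again gives a negligible distance.

We have shown that, given $\mathcal E$, the output is close to an exactly Gaussian pair. A mixture of exactly Gaussian pairs is exactly Gaussian. Averaging over $\mathcal E$ and adding the probabilities of the excluded events proves both theorems. □

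### 7.4 Proof of Theorem 3

(i) Assume only that $\sqrt n\,h_n\to1$. For a pair $(K,Y)$, let $\xi_t$ be the vector of $p$ lagged values of $Y$, and put
$$\ell=\frac12\sum_{t=1}^n\Big\{|K^{-1/2}(Y(t)-\Theta_2\xi_t)|^2-|K^{-1/2}(Y(t)-\Theta_1\xi_t)|^2\Big\},$$
$$J=h_n^2\sum_{t=1}^n|K^{-1/2}H\xi_t|^2,\qquad\mathcal T=\ell/\sqrt J .$$
We set $\mathcal T=0$ if $J=0$. Under $Q_K$, the statistic $\ell$ is a martingale with predictable variation $J$, plus $J/2$ under $\Pi_1$ and minus $J/2$ under $\Pi_2$.

Take any sequence $K=K_n$. Under $\Pi_j$ use coordinates in which $\Gamma_j(K)=I$. The companion matrix $A_j$ is then a contraction, so by Lemma 1 the autocovariances of $\xi_t$ decay geometrically, uniformly in $K$. Hence $n^{-1}\sum\xi_t\xi_t'\to I$ and $J/\gamma_j(K)^2\to1$ in probability. Gaussian fourth moments give Lyapunov's condition, so the martingale divided by $\sqrt J$ is asymptotically $N(0,1)$.

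By definition $\gamma_1(K)\ge\gamma$. We also have $\liminf\gamma_2(K_n)\ge\gamma$. Indeed, suppose that $\gamma_2(K_n)$ is bounded along a subsequence, and use coordinates where $\Gamma_2(K_n)=I$. Since $T_1KT_1'\le\Gamma_2(K)$, we get $\|A_1-A_2\|\le h_n\gamma_2(K_n)\to0$. The uniform decay of the powers of $A_2$ then gives $\Gamma_1(K_n)\to I$. Thus $\gamma_2(K_n)/\gamma_1(K_n)\to1$.

Now compute $\mathcal T$ from $(K^*,Y)$. By Theorem 1, for each real $x$ and uniformly over the full model,
$$\Pr(\mathcal T\le x\mid\Pi_1),\ \Pr(-\mathcal T\le x\mid\Pi_2)\ \le\ \Phi(x-\gamma/2)+o(1).\tag{13}$$
Classifying by the sign of $\mathcal T$ gives the upper bound.

For the lower bound, fix $K$ in the Gaussian model. The log-likelihood ratio is $\ell+o_p(1)$, which is asymptotically $N(\pm\gamma_1(K)^2/2,\gamma_1(K)^2)$. The Neyman–Pearson lemma gives $\liminf\mathcal R_n\ge\Phi(-\gamma_1(K)/2)$. Take the supremum over $K$.

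(ii) We may take $h_n>0$. Split the sample into $m=\lfloor n/k\rfloor\sim nh_n^2$ consecutive blocks of length $k=\lceil h_n^{-2}\rceil$. Apply the map to each block, using the $p$ preceding observations as initial values. Let $\mathcal T_1,\dots,\mathcal T_m$ be the resulting statistics. Theorem 1 allows arbitrary initial values, so (13) holds for each $\mathcal T_i$ conditionally on the past.

Clip each $\mathcal T_i$ to $[-R,R]$, call the result $\mathcal T_i^R$, and classify by the sign of $\sum\mathcal T_i^R$. Under $\Pi_1$, (13) gives
$$E\big[e^{-\gamma\mathcal T_i^R/2}\mid\text{past}\big]\le e^{-\gamma^2/8}+e^{-\gamma R/2}+o(1).$$
The error probability is at most the $m$th power of the right side. The same holds under $\Pi_2$. Letting $R\to\infty$ after $n\to\infty$ gives the upper bound.

For the lower bound, fix $K$. Let $p_1,p_2,p_0$ be the Gaussian densities of the data at $\Theta_1$, $\Theta_2$ and their midpoint. Under $p_0$, the decomposition used in (i) gives
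$$\log(p_j/p_0)=-\tfrac18nh_n^2\gamma_1(K)^2(1+o_p(1)),\qquad j=1,2 .$$
Therefore
$$2\mathcal R_n\ge\int\min(p_1,p_2)\ge\exp\{-\tfrac18nh_n^2\gamma_1(K)^2(1+o(1))\}.$$
Optimizing over $K$ completes the proof. □

### 7.5 Proof of Theorem 4

Use $m=\lceil\lambda_n\rceil$ blocks of length $k=\lfloor n/m\rfloor\to\infty$. Apply the map to each block, and let $\tilde\Theta_i$ be the least squares estimate from the $i$th output.

Under $Q_K$ the law of this estimate does not depend on $K$. Moreover $\sqrt k(\tilde\Theta_i-\Theta)\Gamma(1)^{1/2}$ is asymptotically $N(0,I)$, uniformly over the compact set of admissible $\Theta$. On that set the eigenvalues of $\Gamma(1)$ are bounded away from $0$ and $\infty$.

Apply Theorem 1 and Strassen's coupling theorem to the blocks in turn. We obtain i.i.d. $N(0,I)$ vectors $g_1,\dots,g_m$ and a deterministic sequence $\varepsilon_n\to0$ such that
$$\Pr\big\{|\sqrt k(\tilde\Theta_i-\Theta)\Gamma(1)^{1/2}-g_i|>\varepsilon_n\mid\text{past}\big\}\le\varepsilon_n .$$
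Put $q=\lceil m(\log1/\varepsilon_n)^{-1/2}\rceil=o(m)$. For large $n$, more than $q$ blocks are exceptional with probability at most $2^m\varepsilon_n^q\le e^{-2m}$. Also $m^{-1}\sum|g_i|^2$ is bounded by a constant depending on $p$, except with probability $e^{-2m}$.

Let $\check\Theta$ be the coordinatewise mean of the $\tilde\Theta_i$ after the $q$ largest and $q$ smallest values are removed. If at most $q$ entries of a list are altered, this trimmed mean lies between the means of the lowest and the highest $m-2q$ original entries. By Cauchy–Schwarz, these differ from the original mean by at most $C\sqrt{q/m}$ times the root mean square of the list. So, outside an event of probability $2e^{-2m}$,
$$\sqrt n\,|(\check\Theta-\Theta)\Gamma(1)^{1/2}|\le(1+o(1))\sqrt m\,|\bar g|+o(\sqrt{\lambda_n}).$$
Since $m|\bar g|^2$ has the $\chi^2_p$ distribution and $\lambda_n\to\infty$, the stated bound follows.

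Finally, suppose that some estimator achieved a constant $a<2$ in the Gaussian model. Choose $a'\in(a,2)$, take $\Theta_1=0$, and choose $h_n$ with $nh_n^2\gamma^2=4a'\lambda_n$. For large $n$ the two ellipsoids around $\Theta_1$ and $\Theta_2$ are disjoint. The estimator would then classify with both errors at most $e^{-\lambda_n}$. This contradicts the Gaussian lower bound $\exp\{-(a'/2+o(1))\lambda_n\}$ proved in Section 7.4. □
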